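# Localization of Karhunen-Loève Vectors at the Ends of Autoregressive and Moving-Average Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Karhunen-Loève vector of a window with a rational spectrum consists of sinusoids and of modes that decay away from the two ends. This paper determines how much of the vector the ends can hold. Consider a window of length $M$ of a stable ARMA($p,q$) process that is not white, and put $d=\max(p,q,2)$. If $\min(p,q)\le1$, which covers all AR and MA models, the first $n$ samples of a unit basis vector hold energy at most $Cn^{2d-3}/M$, with $C$ depending on $d$ alone. Its squared entries are then $O(M^{-1/(2d-3)})$, and $O(M^{1-1/(2d-3)})$ cosine coefficients hold any fixed fraction, less than one, of its energy. The worst model attains all three orders. Thus AR(2) bases are spread over the window wherever the poles lie, while AR(3) bases need not be. One fixed AR(3) model has, along a sequence of lengths, basis vectors that concentrate at the ends and become orthogonal to every vector of the cosine transform. For a fixed spectrum this requires a frequency at which the first three derivatives vanish. If $\min(p,q)\ge2$, no decaying bound holds uniformly in the model: a basis vector can have almost all its energy on the two end samples.

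## I. Introduction

The type-II discrete cosine transform (DCT-II) serves as a substitute for the Karhunen-Loève transform (KLT) of a stationary window. For a first-order Markov process the KLT vectors are themselves sinusoids [1], and at higher orders the two transforms are asymptotically equivalent in an averaged sense [2]. Thornton [3] gives a finite-window account. The covariance of an AR($p$) window is within rank $2p$ of a matrix that the DCT-II diagonalizes, so its eigenvalues interlace samples of the spectrum whatever the poles. Each eigenvector is a sum of at most $p$ sinusoids and of decaying modes. The low rank leads to the fast transforms of [3] and of Reznik [4].

These statements do not give the size of the decaying modes. This paper asks whether those modes can take over a basis vector, and whether the order of the model alone limits them, as it limits the displacement of the eigenvalues. The answer determines the largest entry of the KLT matrix and the number of cosines needed to approximate one of its columns.

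The earlier estimates for individual eigenvectors that we know of keep the spectrum fixed and restrict either its shape or the eigenvalue. The expansion in modes for banded Toeplitz matrices is in Trench [5]. Böttcher, Grudsky and Maksimenko [6], and later with Bogoya [7], give asymptotic formulas for all eigenvectors of a simple-loop symbol, one with a single nondegenerate maximum and minimum and no other critical point. The survey [8] covers this theory. Rojas [9] allows several quadratic maxima and treats a fixed number of dominant eigenvectors. The bounds below cover every eigenvector and any number of peaks, and Theorem 1 is uniform in the model.

Section III proves the upper bounds. If $\min(p,q)\le1$ and $d=\max(p,q,2)$, the energy in the first $n$ samples is $O(n^{2d-3}/M)$, even for poles that merge or approach the unit circle (Theorem 1). For a fixed rational spectrum of any orders a similar bound holds, with an exponent set by the flattest critical point and a constant that depends on the spectrum (Theorem 2).

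Section IV constructs the extreme cases. For $d\ge3$, AR($d$) and MA($d$) windows can have basis vectors confined to layers of width about $M^{1/(2d-3)}$ at the ends (Theorem 3). With two poles and two zeros the layer can shrink to one sample (Theorem 4). Section V converts these energy statements into statements on entries and cosine coefficients, which Table I collects.

**Table I.** Worst case over all stable nonwhite models of the given orders and all unit basis vectors, up to factors depending on $d$ and, in the last column, on $\varepsilon$ (Corollary 1).

| Orders | energy in the first $n$ samples | largest squared entry | cosines needed for energy $1-\varepsilon$ |
|---|---|---|---|
| $\min(p,q)\le1$, $d=2$ | $n/M$ | $1/M$ | $1$ |
| $\min(p,q)\le1$, $d\ge3$ | $\min(1,n^{2d-3}/M)$ | $M^{-1/(2d-3)}$ | $M^{1-1/(2d-3)}$ |
| $\min(p,q)\ge2$ | $1$ | $1$ | $M$ |

## II. Setting

A *model of orders $(p,q)$* is a nonconstant spectrum
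$$S=\frac{|b(z)|^2}{|a(z)|^2}=\sum_kr_kz^k,\qquad z=e^{i\omega},$$
where $a$ and $b$ are real or complex polynomials of degrees at most $p$ and $q$, and $a$ has no zero in the closed unit disc. Put $d=\max(p,q,2)$ and let $M\ge2d+1$. The window covariance is $R=[r_{j-k}]_{0\le j,k<M}$, and a *basis vector* is any unit eigenvector $v$ of $R$. The conjugated reversal of $v$ is again a basis vector, so bounds at the left end also hold at the right end.

A sequence $x$ is identified with $\sum_nx_nz^n$, so that products are convolutions, and $v$ is extended by zero. A sequence is *causal* if it vanishes for $n<0$. Write $\|x\|$ for the $\ell^2$ norm and $E_n(x)=\sum_{0\le k<n}|x_k|^2$. If $x$ is causal and $\phi$ is bounded and analytic in the disc, the first $n$ terms of $\phi x$ depend only on the first $n$ terms of $x$. Hence
$$E_n(\phi x)\le\sup|\phi|^2\,E_n(x).\tag{1}$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$.

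*The recurrence.* Fix a basis vector $v$ and scale $b$ so that its eigenvalue is one. Let $y=v/a$, a causal sequence, and $f=|b|^2-|a|^2$. Then
$$\|ay\|=\|by\|=1.\tag{2}$$
Thus $\int f|y|^2d\omega=0$. Since $S$ is not constant, the trigonometric polynomial $f$ takes both signs. Let $d'\le d$ be its degree and $F=z^{d'}f$, a polynomial of degree $2d'$.

On the circle $fy=\bar a\,(S-1)v$. The sequence $(S-1)v$ vanishes on the window, and $\bar a$ contains only the powers $z^{-p},\dots,z^0$. So $(fy)_n=0$ for $0\le n<M-p$, and in particular
$$(Fy)_n=0\quad\text{for }d'\le n<N,\qquad N=M-p>M/2.\tag{3}$$

*The factorization.* The function $f$ changes sign at $2K\ge2$ points. They are the endpoints $z_j^\pm$ of $K$ disjoint closed arcs $I_1,\dots,I_K$ on which $f\ge0$. The zeros of $F$ are symmetric under $z\mapsto1/\bar z$, and those of odd order on the circle are exactly the $z_j^\pm$. Therefore
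$$F=\gamma\,g_+g_-HH^*,\qquad g_\pm=\prod_{j=1}^K\Bigl(1-\frac z{z_j^\pm}\Bigr),\quad H=\prod_{j=1}^m(1-h_jz),\quad H^*=\prod_{j=1}^m(z-\bar h_j),\tag{4}$$
with $\gamma\ne0$, $0<|h_j|\le1$ and $m=d'-K\le d-1$. The modes that decay from the left end are among the $h_j^n$. Put
$$\Gamma_n=\max_{0\le k<n}|(1/H)_k|.$$
For $m\ge1$ the coefficient $(1/H)_k$ is a sum of $\binom{k+m-1}{m-1}\le(k+1)^{m-1}$ monomials in the $h_j$. So in all cases
$$1\le\Gamma_n\le n^{d-2}.\tag{5}$$

## III. The Energy at the Ends of the Window

### A. Prediction from Distant Samples

**Proposition 1.** Let $G$ be a polynomial of degree $t$, $1\le t\le2d$, with all zeros in the closed unit disc. Let $H$ be a product of $m$ factors $1-h_jz$ with $|h_j|\le1$ and $0\le m\le d$, and define $\Gamma_n$ from it as above. If $x\in\ell^2$ is causal and $(GHx)_j=0$ for $t\le j<N$, then for all $n\ge1$
$$E_n(x)\lesssim\frac{n\,\Gamma_n^2}{N}\,\|x\|^2.$$

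*Proof.* Since $\Gamma_n\ge1$, we may assume $n\le N/2$ and $N\ge4t$.

*The predictor.* Let $\xi_1,\dots,\xi_t$ be the zeros of $G$. For an integer $k$ with $1\le k\le N/(4t)$ put
$$u=\prod_{l=1}^t\bigl(1-\xi_l^kz^{-k}\bigr)\,x.$$
For every integer $j$ we have $|u_j-x_j|\lesssim\sum_{l=1}^t|x_{j+lk}|$. As $k$ varies with $l$ fixed, the indices $j+lk$ are distinct. Hence
$$\operatorname{mean}_k|u_j-x_j|^2\lesssim\|x\|^2/N.\tag{6}$$

*The remaining recurrence.* Because $z-\xi$ divides $z^k-\xi^k$, the product defining $u$ is $G$ times a combination of $z^{-tk},\dots,z^{-t}$. So $(Hu)_j$ is a combination of the terms $(GHx)_l$ with $j+t\le l\le j+tk$, and it vanishes for $0\le j<n$.

It follows that $u_0,\dots,u_{n-1}$ are the first coefficients of $-W/H$, where $W$ is the causal part of $H\sum_{l=1}^mu_{-l}z^{-l}$. As $x_{-l}=0$, this gives for $0\le j<n$
$$|x_j|\le|x_j-u_j|+|u_j|\lesssim|u_j-x_j|+\Gamma_n\sum_{l=1}^m|u_{-l}-x_{-l}|.$$
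Square, average over $k$ using (6), and sum over $j$. ∎

For $m=0$ the proposition is a mean-square form of Turán's principle that a sum of nondecaying exponentials is controlled by its later values [10]. The version here also admits decaying modes, which the zeros to the left of the window control.

### B. A Bound Independent of the Model

Proposition 1 applies to $y$. Passing from $y$ to $v=ay$ by (1) costs the dynamic range of $a$, which is unbounded over the models. The next statement avoids that loss. Put
$$P_\pm=|\gamma|^{1/2}Hg_\pm,$$
so that $|P_+P_-|=|f|$ on the circle.

**Proposition 2.** Let $q\le1$. Let $z_0$ minimize $|b|$ on the circle, and label the endpoints so that $|z_j^+-z_0|\le|z_j^--z_0|$ for each $j$. There are a polynomial $B$ of degree at most one and analytic functions $\phi_1,\phi_2$ in the disc such that
$$a=\phi_1P_++\phi_2B,\qquad\sup|\phi_1|+\sup|\phi_2|\lesssim1,$$
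and $|P_+|+|B|\lesssim|a|+|b|$ on the circle.

*Proof.* Let $\kappa>0$ be the minimum of $|a|+|b|$ on the circle. We first show that at every point $z$ of the circle
$$|P_+|\lesssim|a|+|b|,\qquad|a|\lesssim|P_+|+|b|+\kappa.\tag{7}$$

*No arc nearby.* Call $I_j$ *near* $z$ if its distance from $z$ is at most its diameter. For an arc that is not near, $|z-z_j^+|$ and $|z-z_j^-|$ agree within a factor of two. If no arc is near, then $|P_+(z)|^2\asymp|f(z)|$, and (7) follows from $f=|b|^2-|a|^2$.

*The largest near arc.* Otherwise let $I$ be a near arc of largest diameter $\ell$. The polynomial $aF$ has at most $3d$ zeros, and discs of radius $\ell/(8d)$ around them cannot cover a connected set of diameter $\ell$. Choose $z'\in I$ outside these discs. Then $|z-z'|\le2\ell$.

Every arc, near or not, satisfies $|z-z_j^+|\le2|z-z_j^-|+\ell$. Hence
$$|z'-z_j^+|\le2|z'-z_j^-|+7\ell\lesssim|z'-z_j^-|,$$
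and so $|P_+(z')|^2\lesssim|f(z')|$. On $I$ we have $|a|\le|b|$ and $0\le f\le|b|^2$. With $b'$ the constant derivative of $b$, comparison of each linear factor at $w$ and at $z'$ gives
$$|a(w)|+|P_+(w)|\lesssim|b(z')|\lesssim|b(z)|+\ell|b'|\qquad(w\in\mathbb C,\ |w-z|\le8\ell).\tag{8}$$
If $|b(z)|\ge\ell|b'|$, this proves (7).

*Close to the zero of $b$.* Suppose $|b(z)|<\ell|b'|$. Every $w$ on the circle satisfies
$$|b'|\,|w-z_0|=|b(w)-b(z_0)|\le2|b(w)|,\tag{9}$$
so $|z-z_0|<2\ell$. By (8) and Cauchy's estimate, $|a'|+|P_+'|\lesssim|b'|$ within distance $4\ell$ of $z$. With (9),
$$|a(w)-a(z_0)|+|P_+(w)-P_+(z_0)|\lesssim|b(w)|\qquad(|w|=1,\ |w-z_0|\le2\ell).\tag{10}$$
At the other points $w$ of the circle, (8) and (9) give $|a(z_0)|\lesssim\ell|b'|\le|b(w)|$. So $|a(z_0)|\lesssim|a(w)|+|b(w)|$ on the whole circle, which means $|a(z_0)|\lesssim\kappa$.

Also $|b(z_0)|\le\kappa$, and the labeling gives $|P_+(z_0)|^2\le|f(z_0)|\lesssim\kappa^2$. Now (10) at $w=z$ yields $|a(z)|+|P_+(z)|\lesssim\kappa+|b(z)|$. This proves (7), since $\kappa\le|a(z)|+|b(z)|$.

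*The splitting.* By the Fejér-Riesz theorem there is a polynomial $B$ of degree at most one, with $B(0)>0$ and no zero in the closed disc, such that $|B|^2=|b|^2+\kappa^2$ on the circle. By (7),
$$|a|\lesssim|P_+|+|B|\lesssim|a|+|b|$$
there. Let $k=d+1$, and form $\alpha=P_+^{1/k}$ and $\beta=B^{1/k}$ by taking the principal root of each factor $1-\xi z$, $|\xi|\le1$. There are at most $k$ such factors in all, so the arguments of $\alpha$ and $\beta$ differ by at most $\pi/2$. Hence $|\alpha+\beta|\ge\max(|\alpha|,|\beta|)>0$ on the closed disc.

The binomial theorem gives $(\alpha+\beta)^{2k-1}=\alpha^kX_1+\beta^kX_2$, with $X_1,X_2$ homogeneous of degree $k-1$ in $\alpha,\beta$. Put $\phi_j=aX_j/(\alpha+\beta)^{2k-1}$. Then $a=\phi_1P_++\phi_2B$. The $\phi_j$ are analytic in the disc and continuous on its closure, and on the circle
$$|\phi_j|\lesssim|a|/\max(|P_+|,|B|)\lesssim1.$$
The maximum principle completes the proof. ∎

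The last step is an elementary case of the corona theorem. The hypothesis $q\le1$ enters through (9): the numerator can be small near only one point of the circle, and the endpoints are labeled to suit that point.

**Theorem 1.** If $\min(p,q)\le1$, every basis vector of every model of orders $(p,q)$ satisfies
$$E_n(v)\lesssim\frac{n^{2d-3}}{M},\qquad1\le n\le M.$$

*Proof.* *Multipliers of degree one.* Let $A$ be a polynomial of degree at most one, and take $x=Ay$ and $G=g_+g_-H^*$. By (3) and (4), $(GHx)_j=0$ for $d'+1\le j<N$. The degree of $G$ is $d'+K\ge d'+1$. Proposition 1 and (5) therefore give
$$E_n(Ay)\lesssim\frac{n^{2d-3}}M\,\|Ay\|^2.\tag{11}$$
If $p\le1$, the choice $A=a$ proves the theorem.

*The case $q\le1$.* By Proposition 2 and (2), $\|P_+y\|+\|By\|\lesssim1$. So (11) bounds $E_n(By)$.

For $x=P_+y$ take $G=g_-H^*$, of degree $d'$. Then $Gx$ is a constant multiple of $Fy$, and Proposition 1 with $m=0$ gives $E_n(P_+y)\lesssim n/M$. Finally $v=\phi_1P_+y+\phi_2By$, and (1) applies to both terms. ∎

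A nonscalar Hermitian Toeplitz matrix with at most $d$ nonzero diagonals on each side of the main one becomes an MA($d$) covariance when a large multiple of the identity is added. Theorem 1 therefore holds for all eigenvectors of all such matrices.

### C. A Fixed Spectrum

**Theorem 2.** Fix a model $S$ of any orders. Let $\nu\ge2$ be the largest order to which $S(\omega)-S(\omega_0)$ vanishes at a real $\omega_0$, and let $s=\lfloor\nu/2\rfloor$. There is a constant $C_S$, independent of $M$, such that every basis vector satisfies
$$E_n(v)\le C_S\,\frac{n^{2s-1}}M,\qquad1\le n\le M.$$
In particular $E_n(v)\le C_Sn/M$ if $S'$, $S''$ and $S'''$ have no common real zero.

*Proof.* *Clusters near the circle.* There is $\eta\in(0,\tfrac12)$ such that, for all $\mu\in[\min S,\max S]$, the Laurent polynomial $|a|^2(S-\mu)$ has at most $\nu$ zeros in any closed disc of radius $2\eta$ centered on the circle. Otherwise compactness and Hurwitz's theorem would give a level with a zero of order above $\nu$ on the circle.

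If $h_j$ is within $\eta$ of a point $w$ of the circle, the zeros $\bar h_j$ and $1/h_j$ of $F$ are both within $2\eta$ of $\bar w$. So at most $s$ of the $h_j$ are within $\eta$ of $w$.

*Partial fractions.* Whenever two parameters satisfy $|h-h'|>\eta/2$, apply
$$\frac1{(1-hz)(1-h'z)}=\frac1{h-h'}\Bigl(\frac h{1-hz}-\frac{h'}{1-h'z}\Bigr).$$
Repeating this writes $1/H$ as a combination of at most $2^d$ terms $1/\tilde H$, with weights bounded in terms of $\eta$ and $d$. Each $\tilde H$ is a subproduct of $H$ whose parameters are within $\eta/2$ of one another.

If one parameter of $\tilde H$ has modulus at least $1-\eta/2$, then $\tilde H$ has at most $s$ factors. If none has, the coefficients of $1/\tilde H$ are at most $(2/\eta)^d$. Hence $\Gamma_n\le C_Sn^{s-1}$.

*The bound.* Apply Proposition 1 to $x=y$ with $G=g_+g_-H^*$. Then use $\|y\|\le1/\min_{|z|=1}|a|$, and (1) with $\phi=a$. ∎

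For simple-loop spectra the formulas of [6], [7] give more detailed information. Theorem 2 also covers spectra with several peaks, such as those of real resonant processes, including the eigenvalues at which two sinusoids merge.

## IV. Basis Vectors Confined to the Ends

### A. Autoregressive and Moving-Average Windows

Theorem 2 shows that a fixed model with localized vectors needs a flat critical point. The following family has one at $\omega=0$, at a level that the spectrum also crosses at $\theta_0$.

**Theorem 3.** Let $d\ge3$ and $\ell_M=M^{1/(2d-3)}$. For $\theta_0\in[\pi/3,2\pi/3]$ put
$$f_0(\omega)=(1-\cos\omega)^{d-1}(\cos\omega-\cos\theta_0),$$
and let $S$ be either the MA($d$) spectrum $2^d+f_0$ or the AR($d$) spectrum $1/(2^d+f_0)$. For each $\varepsilon\in(0,1)$ there are $L,c_\varepsilon>0$, depending only on $d$ and $\varepsilon$, with the following property. A basis vector that has energy at least $1-\varepsilon$ in its first and last $L\ell_M$ samples, and satisfies
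$$E_n(v)\ge c_\varepsilon\min(1,n^{2d-3}/M),\qquad1\le n\le M,$$
exists in each of two cases:

(a) [all large lengths] for every sufficiently large $M$, with $\theta_0$ chosen according to $M$;

(b) [one model] for infinitely many $M$, when $\theta_0$ is fixed and $\theta_0/\pi$ is irrational.

*Proof.* Put $m=d-1$, so that $\ell_M^{2m-1}=M$. Let $a=1$ in the MA case. In the AR case let $a$ be the real stable polynomial with $a(0)=1$ and $|a|^2$ proportional to $2^d+f_0$. The letter $c$ denotes positive constants depending on $d$. All estimates are uniform in $\theta_0$.

*The roots.* For small $\delta>0$ let $\mu$ be the value of $S$ where $f_0=-\delta^{2m}$. The Laurent polynomial $f_0+\delta^{2m}$ has two simple zeros $e^{\pm i\theta}$, with
$$\theta=\theta_0+\alpha_1\delta^{2m}+O(\delta^{4m}),\qquad\alpha_1\ne0.$$
Its other $2m$ zeros are $e^{\delta\sigma}$, where
$$\Bigl(\frac{1-\cosh\delta\sigma}{\delta^2}\Bigr)^m(\cosh\delta\sigma-\cos\theta_0)=-1.$$
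At $\delta=0$ this equation reads $(-\sigma^2/2)^m(1-\cos\theta_0)=-1$. It has $2m$ simple roots, symmetric about the origin, and none is imaginary. By the implicit function theorem there are $m$ roots $\sigma_j(\delta)$, smooth in $\delta$, with $\operatorname{Re}\sigma_j\ge c$. Thus $h_j=e^{-\delta\sigma_j}$, the polynomial $H$ is real, and
$$S-\mu=\text{const}\cdot\frac{z^{-1}H(1/z)}{a(1/z)}\cdot\frac{g(z)H(z)}{a(z)},\qquad g=1-2z\cos\theta+z^2.\tag{12}$$

*The solution on a half line.* Let $u$ be the causal expansion of $a/(gH)$, so that $u_0=1$. The fraction is proper, and the zeros of $g$ stay away from those of $H$. Partial fractions give, for $n\ge0$,
$$u_n=A\cos(n\theta+\varphi)+D_n,\qquad|D_n|\lesssim(n+1)^{m-1}e^{-c\delta n},\tag{13}$$
where
$$Ae^{i\varphi}=\frac{2a(e^{-i\theta})}{H(e^{-i\theta})(1-e^{-2i\theta})}.$$
So $A\asymp1$, the phase $\varphi$ can be taken continuous and bounded in $(\theta_0,\delta)$, and $\varphi=\varphi_0+\alpha_2\delta+O(\delta^2)$.

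Both fractions in (12) have summable coefficients and $u$ is bounded, so $(S-\mu)u$ is a multiple of the first fraction. That fraction contains only negative powers of $z$. Hence
$$((S-\mu)u)_n=0\qquad(n\ge0).\tag{14}$$
For $k\le c/\delta$ every monomial of degree $k$ in the $h_j$ has real part at least $\tfrac12$, so $(1/H)_k\gtrsim(k+1)^{m-1}$. Since $1/H=(g/a)u$, inequality (1) gives
$$E_n(u)\gtrsim\min(n,1/\delta)^{2m-1}.\tag{15}$$

*Matching the phase.* Fix $t\in(0,1]$, to be chosen at the end. We seek $\delta=\tau/\ell_M$ with $t/2\le\tau\le t$ such that
$$\Phi=(M-1)\theta+2\varphi\in\pi\mathbb Z.\tag{16}$$
In case (a) take $\tau=t$. As $\theta_0$ crosses its interval, $\Phi$ changes continuously by an amount of order $M$, so (16) has a solution.

In case (b), $M\delta^{2m}=\tau^{2m}/\ell_M$, and uniformly in $\tau$
$$\Phi=(M-1)\theta_0+2\varphi_0+\frac{\alpha_1\tau^{2m}+2\alpha_2\tau+o(1)}{\ell_M}.$$
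The polynomial in $\tau$ is not constant. So there are $\beta_1<\beta_2$ such that, for large $M$, the last term takes every value in $[\beta_1/\ell_M,\beta_2/\ell_M]$.

Let $Q$ be a large denominator of a continued-fraction convergent of $\theta_0/\pi$, and let $\Lambda$ be a sufficiently large fixed integer. For $\Lambda Q\le M<(\Lambda+1)Q$ the numbers $\ell_M$ agree within a factor $1+1/\Lambda$. The intervals above therefore share a subinterval whose length is at least a constant times $Q^{-1/3}$. For these $M$ the $Q$ numbers $(M-1)\theta_0$ come within $2\pi/Q$ of every residue modulo $\pi$. So (16) is solvable for one of them, and hence for infinitely many $M$.

*An eigenvalue.* Call a quantity *negligible* if it decays faster than every power of $M$. Since $\delta M\ge tM^{2/3}/2$, the factor $e^{-c\delta M}$ is negligible. By (16) the sinusoid in (13) is even or odd about the center of the window. With the corresponding sign, put
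$$w_n=A\cos(n\theta+\varphi)+D_n\pm D_{M-1-n},\qquad0\le n<M,$$
and $w_n=0$ elsewhere. The difference $w-u$ is negligible for $n\le3M/4$ and is $O(M^m)$ everywhere. The $r_k$ decay exponentially, so (14) shows that $((R-\mu)w)_n$ is negligible for $0\le n\le M/2$. By parity this holds on the whole window.

As $w_0\to1$, the symmetric matrix $R$ has an eigenvalue at negligible distance from $\mu$. That eigenvalue is the level belonging to a parameter $\delta(1+o(1))$. From here on $\delta$, $g$, $H$ and $u$ refer to this parameter. Since $R$ commutes with the reversal, we may take a real unit eigenvector $v$ that is even or odd.

*The shape of the eigenvector.* Put $x=(gH/a)v$, so that $v=ux$, $x_0=v_0$ and $\|x\|\lesssim1$. By (3), $(H(1/z)x)_n=0$ for $1\le n<N-m$. Solving this recurrence backward from $x_{N-m},\dots,x_{N-1}$ gives
$$|x_n|\lesssim M^me^{-c\delta(N-n)},\qquad1\le n<N.$$
Hence $v_n-v_0u_n$ is negligible for $0\le n\le M/2$.

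By (13) and (15), the energy of $u$ on this half of the window is $\asymp\delta^{1-2m}$, because $M\lesssim\delta^{1-2m}$. The energy of $v$ there lies between $\tfrac12$ and $1$. So $v_0^2\asymp\delta^{2m-1}$, and (15) gives
$$E_n(v)\gtrsim\min(n\delta,1)^{2m-1}\gtrsim t^{2m-1}\min(n^{2m-1}/M,1).$$
For $T\ge1$, the energy of $v$ at distance more than $T/\delta$ from both ends is, by (13) and parity,
$$\lesssim M\delta^{2m-1}+e^{-cT}\lesssim t^{2m-1}+e^{-cT}.$$
Choose $t$ small and $T$ large so that this energy is below $\varepsilon$, and take $L=3T/t$. ∎

**Remark 1.** By Niven's theorem $\arccos(1/3)$ is not a rational multiple of $\pi$. So part (b) applies to the AR(3) spectrum
$$S(\omega)=\frac1{8+(1-\cos\omega)^2(\cos\omega-\frac13)},\tag{17}$$
which varies by less than 5 dB. Localization does not need a pole close to the unit circle.

The growth in (15) comes from nearly equal decaying modes with large amplitudes that cancel at the boundary. This mechanism is known in optics. Figotin and Vitebskiy [11] describe it for a semi-infinite photonic crystal near a degenerate band edge, and [12] studies the related frozen mode at an inflection point in a finite chain. Theorem 3 produces from it exact eigenvectors of a finite scalar Toeplitz matrix. Theorem 1 shows that no AR or MA model of the same order localizes more strongly, up to a constant. The spectra of Theorem 3 have $\nu=2d-2$, so they also attain the exponent of Theorem 2.

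### B. Two Poles and Two Zeros

**Theorem 4.** For every $M\ge5$ there are real models of orders $(2,2)$ with a basis vector arbitrarily close to $(1,0,\dots,0,-1)/\sqrt2$.

*Proof.* *The model.* Let $\theta=\pi/(M-1)$ and $0<\rho<1$, and put $r_k=\rho^{|k|}\sin(|k|\theta)$ for $k\ne0$. Then
$$S=r_0+2\operatorname{Re}\frac{\rho z\sin\theta}{a(z)},\qquad a=1-2\rho z\cos\theta+\rho^2z^2.$$
For large $r_0$ the function $|a|^2S$ is a positive cosine polynomial of degree two, so $S$ is a real model of orders $(2,2)$. The eigenvectors do not depend on $r_0$. As $\rho\to1$, the matrix $R-r_0I$ tends to $T=[\sin(|j-k|\theta)]$.

*The kernel of the limit.* For every $x$ and $1\le n\le M-2$,
$$(Tx)_{n+1}-2\cos\theta\,(Tx)_n+(Tx)_{n-1}=2\sin\theta\;x_n.$$
So a null vector of $T$ is supported on the two end samples. The first and last columns of $T$ are equal and nonzero. Hence zero is a simple eigenvalue with eigenvector $(1,0,\dots,0,-1)$. The eigenvector of a simple eigenvalue depends continuously on the matrix. ∎

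These covariances are within rank four of the cosine class [3, Cor. 2], as AR(2) covariances are. The rank of the departure therefore does not determine how the basis vectors are spread.

## V. Largest Entries and Cosine Coefficients

For $0<\varepsilon<1$ let $J_\varepsilon(v)$ be the least number of orthonormal DCT-II coefficients of $v$ that together hold energy at least $1-\varepsilon$.

**Proposition 3.** Let $v$ be a basis vector of a model of any orders.

(a) [entries] $|v_n|^2\lesssim E_{2n+1}(v)/(n+1)$ for $0\le n\le(M-1)/2$.

(b) [cosines] $J_\varepsilon(v)\lesssim M\|v\|_\infty^2/\varepsilon$.

*Proof.* Let $z_1,\dots,z_{2d'}$ be the zeros of $F$. For positive integers $k_j$ the polynomial $Q=\prod_j(z^{k_j}-z_j^{k_j})$ is a multiple of $F$. Since $Fv=aFy$, equation (3) gives
$$(Qv)_n=0\qquad\text{for }\deg Q+2d\le n<M-d.\tag{18}$$

(a) The claim is trivial for $n<8d$. Otherwise take all $k_j$ equal to an integer $k\le n/(8d)$. Then $Q$ is a polynomial in $z^k$, of degree at most $n/4$ in $z$. Let its coefficient of largest modulus stand at $z^{jk}$. Equation (18) applies at the index $n+jk$ and gives
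$$|v_n|\le\sum_{0<|l|\le2d}|v_{n+lk}|.$$
Square and average over $k$.

(b) *One frequency.* Let $w$ be a point of the circle at distance $\eta>0$ from the zeros of $F$, so that $\eta\le2$. Let $\xi_j$ be whichever of $z_j/w$ and $w/z_j$ lies in the closed disc. Then $|1-\xi_j|\ge\eta/3$.

The mean of the first $\lceil12/\eta\rceil$ positive powers of $\xi_j$ has modulus at most $\tfrac12$. So some $k_j\le\lceil12/\eta\rceil$ has $|1-\xi_j^{k_j}|\ge\tfrac12$. With these exponents, the moduli of the coefficients of $Q$ sum to at most $4^{2d}|Q(w)|$. By (18), $Qv$ has $\lesssim1/\eta$ nonzero coefficients. Evaluating it at $w$ gives
$$|v(w)|\lesssim\|v\|_\infty/\eta.$$

*The sum over the grid.* The $k$th DCT-II coefficient has modulus at most $\sqrt{2/M}\max_\pm|v(e^{\pm i\pi k/M})|$. For $J\ge1$, keep the indices $k$ for which one of these two points is within $J/M$ of a zero of $F$. There are $\lesssim J$ of them. The others hold energy
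$$\lesssim\frac{\|v\|_\infty^2}M\sum_{l\ge J}\frac{M^2}{l^2}\lesssim\frac{M\|v\|_\infty^2}J.$$
Take $J$ to be a large constant times $M\|v\|_\infty^2/\varepsilon$. ∎

Part (a) is a discrete inequality of the Nikolskii type that Borwein and Erdélyi [13] prove for shift-invariant function spaces.

**Corollary 1.**

(a) [worst case] For $p+q\ge1$ and $1\le n\le M$, the suprema of $E_n(v)$, $\|v\|_\infty^2$ and $J_\varepsilon(v)$ over all models of orders $(p,q)$ and all basis vectors have the orders shown in Table I. The lower bounds hold with real models.

(b) [fixed spectrum] With $s$ as in Theorem 2, every basis vector satisfies $\|v\|_\infty^2\le C_SM^{-1/(2s-1)}$ and $J_\varepsilon(v)\le C_SM^{1-1/(2s-1)}/\varepsilon$.

(c) [orthogonality to the cosines] Along a sequence of lengths, the AR(3) model (17) has basis vectors whose largest DCT-II coefficient in modulus tends to zero.

*Proof.* *Upper bounds.* If $\min(p,q)\le1$, Theorem 1 and Proposition 3(a) give, in the left half of the window,
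$$|v_n|^2\lesssim\min\Bigl(\frac{(n+1)^{2d-4}}M,\ \frac1{n+1}\Bigr)\le M^{-1/(2d-3)}.$$
Reversal covers the right half, and Proposition 3(b) then bounds $J_\varepsilon$. The same argument with Theorem 2 proves (b). The upper bounds in the last row of the table are trivial.

*Energy and entries.* The values $E_n(v)$ over an orthonormal basis sum to $n$, so one of them is at least $n/M$. Together with $J_\varepsilon\ge1$, this gives the lower bounds of the first row, and those of the second row for bounded $M$.

For large $M$, Theorem 3(a) gives the energy bound of the second row. At $n=\lceil\ell_M\rceil$ that bound forces $\|v\|_\infty^2\gtrsim1/\ell_M$. Theorem 4 gives both bounds in the last row.

*Cosines.* A unit vector $x$ in the span of $J$ DCT-II vectors has $|x_k|^2\le2J/M$. If $v$ has energy at least $1-\varepsilon'$ in its first and last $n$ samples, then
$$|\langle v,x\rangle|\le\sqrt{\varepsilon'}+\sqrt{4Jn/M}.\tag{19}$$
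With $\varepsilon'=(1-\varepsilon)/4$ this forces $J_\varepsilon(v)\ge(1-\varepsilon)M/(16n)$. Theorem 3(a) supplies $n\le L\ell_M$, and Theorem 4 supplies $n=1$.

For (c), use (19) with $J=1$. Let $\varepsilon'\to0$, and for each $\varepsilon'$ take a length from Theorem 3(b) so large that $L\ell_M/M\le\varepsilon'$. ∎

Part (c) is compatible with the asymptotic equivalence of [2] and the coding-gain bounds of [3], which average over the whole basis. It shows that the equivalence does not hold vector by vector, even for one fixed autoregressive model.

## VI. Conclusion

The orders of a model alone prevent its Karhunen-Loève vectors from concentrating on boundedly many samples exactly when $\min(p,q)\le1$. In that case the narrowest end layer that can hold a fixed positive share of the energy has width of order $M^{1/(2d-3)}$. Second-order AR and MA bases therefore resemble the cosine basis for all poles and zeros: their entries are $O(M^{-1/2})$, and boundedly many cosines approximate each vector to a fixed accuracy. Both properties can fail from order three on. With two poles and two zeros a basis vector can lie almost entirely on the end samples.

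The constants obtained here grow rapidly with $d$, and their true growth has not been determined. The localization for a fixed model is proved for infinitely many lengths, not for all. The results concern the worst basis vector, and how many localized vectors one window can have is left open.
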